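# Oscillations in feedback networks with a Gaussian readout and nearly parallel input vectors

Claude

*Autonomous unpublished manuscript*

A random tanh network with one feedback loop and a constant input is expected to settle to a fixed point if its bulk is subcritical and its readout is weak, Gaussian and independent of the bulk. We ask whether such a network can oscillate. The answer depends on the angle $\theta$ between its Gaussian input and feedback vectors. Some choice of the other parameters gives a mean-field fixed point an oscillatory instability if and only if $0<\sin\theta<1/7$, and we determine exactly which targets are affected. For bulk strength $g<1$ and $\theta>0$, the readout aligned with the private part of the input gives a unique, stable mean-field fixed point for all targets and amplitudes if and only if $\sin\theta\ge1/3$. For $g<1$, we prove that non-marginal mean-field fixed points and their unstable eigenvalues are reproduced in large finite networks. Finally, let $0.92\le g<1$ and let $\theta>0$ be small enough. For an open set of input amplitudes and readouts, the finite network has, with probability tending to one, an attracting limit cycle whose amplitude does not vanish with the network size.

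## 1 Introduction

Feeding a readout back into a random recurrent network adds a rank-one term to its connectivity (Jaeger and Haas, 2004; Sussillo and Abbott, 2009). The simplest readouts are Gaussian, of order $1/N$, and independent of the random bulk. Mastrogiuseppe and Ostojic (2019), hereafter MO, used this three-parameter family to explain how trained networks associate a constant output with a constant input.

Their description contains three general statements:

1. The stability spectrum of a fixed point consists of a disc and one real outlier.
2. Aligning the readout with the private part of the input always gives a unique and stable fixed point.
3. The family produces only stationary dynamics, with one or two stable states.

Related work points the same way. Oscillations have been obtained by raising the rank (Mastrogiuseppe and Ostojic, 2018), by correlating the readout with the bulk (Schuessler et al., 2020), or by adding adaptation (Zheng et al., 2026).

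Here we ask whether the geometry of the input alone can make this family oscillate. We show that it can, and that all three statements fail when the input and feedback vectors are close to parallel without being parallel. The output changes the variance of the activity in the bulk. This variance responds with a lag, and it acts back on the output through the mean slope of the units.

We first find the exact geometries in which mean-field fixed points can have an oscillatory instability, and those in which the input-aligned readout can fail (Section 3). We then prove that these predictions hold in large finite networks with $g<1$ (Section 4). Last, for $0.92\le g<1$ and small angles, we construct attracting limit cycles of the finite network (Section 5).

## 2 The setup

The network of MO is

$$\dot x=-x+J\phi(x)+mz+I,\qquad z=n^T\phi(x),\tag{1}$$

where $\phi=\tanh$, $J=g\chi$, and the entries of the $N\times N$ matrix $\chi$ are independent $\mathcal N(0,1/N)$ variables. Let $\xi,\eta_m,\eta_I$ be independent standard Gaussian vectors, independent of $\chi$. We set

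$$m=\sigma_m\big(\rho\xi+\sqrt{1-\rho^2}\,\eta_m\big),\quad I=\sigma_I\big(\rho\xi+\sqrt{1-\rho^2}\,\eta_I\big),\quad Nn=p\xi+p_m\eta_m+p_I\eta_I,\tag{2}$$

with $\sigma_m,\sigma_I>0$ and $0\le\rho\le1$. No parameter depends on $N$, and every readout below has this form.

The limiting angle $\theta$ between $m$ and $I$ satisfies $\cos\theta=\rho^2$. The readout enters the theory through $\sigma_{nm}=\mathbb E[Nn_im_i]$ and $\sigma_{nI}=\mathbb E[Nn_iI_i]$. When $\rho<1$, these two overlaps can take any values. We measure a target $A$ in units of the critical target that MO found for parallel vectors:

$$A=\alpha A^*,\qquad A^*=-\sigma_I/\sigma_m.$$

We write $\langle\cdot\rangle$ for the average over units and $\|x\|=\langle x^2\rangle^{1/2}$. Products of vectors are entrywise, and matrices carry the operator norm. *With high probability* means with probability tending to one as $N\to\infty$.

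Every solution of Eq. 1 can be written as

$$x=vm+I+y,\qquad \dot v=-v+z,\qquad \dot y=-y+J\phi(x).\tag{3}$$

If $g=0$, then $y$ decays and only the scalar $v$ remains. Any periodic orbit must therefore rely on the bulk.

## 3 Stability of mean-field solutions

### 3.1 Mean-field description

For a standard Gaussian variable $W$, define

$$\psi(\Delta)=\mathbb E\,\phi'(\sqrt\Delta W),\qquad Q(\Delta)=\mathbb E\,\phi(\sqrt\Delta W)^2=1-\psi(\Delta),$$

and let $S(v)=\sigma_m^2v^2+2\rho^2\sigma_m\sigma_Iv+\sigma_I^2$. A *mean-field fixed point* with output $A$ and variance $\Delta$ solves

$$A=(\sigma_{nm}A+\sigma_{nI})\,\psi(\Delta),\qquad \Delta=g^2Q(\Delta)+S(A).\tag{4}$$

We always have $S(A)>0$. Indeed, $S(A)=0$ requires $\rho=1$ and $A=A^*$, and the first equation then gives $A=0$.

The reduced stability matrix in Appendix A of MO has one zero eigenvalue. The other two are the roots of

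$$\mathcal P(\lambda)=(\lambda-a)(\lambda-\beta)+\ell\lambda,\qquad a=\sigma_{nm}\psi,\quad \beta=g^2Q',\quad \ell=\frac{AS'(A)\,Q'}{\psi}.\tag{5}$$

We call the fixed point *stable* if both roots have real part less than one. Section 4 derives Eq. 5 rigorously for $g<1$.

To separate the geometry from the non-linearity, set

$$w=\frac{g^2Q}{\Delta}\in[0,1),\qquad r_1=\frac{\Delta Q'}{Q},\qquad r_2=\frac{2\Delta Q'}{\psi},\qquad L=\frac{AS'(A)}{2S(A)}=\frac{\alpha(\alpha-\rho^2)}{\alpha^2-2\rho^2\alpha+1}.$$

Then

$$\beta=wr_1,\qquad \ell=L(1-w)r_2.\tag{6}$$

The properties of tanh that we need are proved in Appendix A.

**Lemma 1.** *For every $\Delta>0$, we have $0<r_1<1$, $0<r_2<1$ and $r_1r_2<1-r_1$. Moreover, $r_2\to1$ as $\Delta\to\infty$.*

In particular, $\beta<1$ at every fixed point.

### 3.2 Oscillatory instabilities

**Theorem 2.** *Fix $\rho\in[0,1]$ and $\alpha\in\mathbb R$. The following are equivalent.*

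1. *For some $g\ge0$, amplitudes and readout, a mean-field fixed point with output $\alpha A^*$ has two roots with $\operatorname{Re}\lambda\ge1$.*
2. *For some $g<1$, amplitudes and readout, such a fixed point has two non-real roots with $\operatorname{Re}\lambda>1$.*
3. *$\rho<1$ and $3\alpha^2-7\rho^2\alpha+4<0$.*

*Such targets exist if and only if $0<\sin\theta<1/7$, and they all satisfy $1<\alpha<4/3$.*

*Proof.* The quadratic inequality in 3 is equivalent to $L>4$. It has solutions exactly when $49\rho^4>48$. These solutions are positive and satisfy $3\alpha^2-7\alpha+4<0$. This gives the last sentence of the theorem. Clearly 2 implies 1.

Assume 1. The two numbers $\lambda-1$ have non-negative sum and product:

$$a+\beta-\ell\ge2,\qquad (1-a)(1-\beta)+\ell\ge0.\tag{7}$$

Eliminating $a$ gives $(1-\beta)^2\le\beta\ell$, so $L>0$ and $w>0$. Since $1-\beta=(1-w)+w(1-r_1)$, Lemma 1 yields

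$$(1-\beta)^2\le Lw(1-w)r_1r_2<Lw(1-w)(1-r_1)\le\frac L4(1-\beta)^2.$$

Hence $L>4$.

It remains to exclude $\rho=1$. In that case Eq. 4 reads $A=a(A-A^*)$, and $L=A/(A-A^*)=a$. Thus $\ell=ak$, where $k=(1-w)r_2<1-\beta$. Eq. 7 becomes

$$a(1-k)\ge2-\beta,\qquad a(1-\beta-k)\le1-\beta.$$

Eliminating $a$ now gives $(1-\beta)^2\le k$. If $r_1\ge1/2$, however, the identity $1-\beta=(1-r_1)+r_1(1-w)$ gives

$$(1-\beta)^2\ge4r_1(1-r_1)(1-w)>4r_1^2k\ge k.$$

If $r_1<1/2$, then $(1-\beta)^2\ge(1-w/2)^2\ge1-w>k$. Both cases are contradictory, so 3 holds.

Finally, assume 3. Regard $\beta$ and $\ell$ in Eq. 6 as functions of $(g,\Delta)$, with $L>4$ fixed. The function $Q$ is smooth on $[0,\infty)$, with $Q=\Delta-2\Delta^2+O(\Delta^3)$. At $g=1$ we therefore have

$$\beta\ell-(1-\beta)^2=4(L-4)\Delta^2+O(\Delta^3).$$

Choose $\Delta$ small, and then $g$ slightly below one, so that this quantity is positive. Take $\sigma_m=1$, and choose $\sigma_I$ so that $\sigma_I^2(\alpha^2-2\rho^2\alpha+1)=\Delta-g^2Q$.

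For any $a$, the overlaps $\sigma_{nm}=a/\psi$ and $\sigma_{nI}=(1-a)A/\psi$ then solve Eq. 4. Take $a=2-\beta+\ell+2\nu$. The numbers $\lambda-1$ have sum $2\nu$ and product $\beta\ell-(1-\beta)^2-2\nu(1-\beta)$. For small $\nu>0$ they are non-real, with real part $\nu$. ∎

The oscillatory region corresponds to $0.9948\ldots<\rho<1$. The overlaps $0.5$, $0.6$, $0.97$ and $1$ used in the first two figures of MO all lie outside it.

### 3.3 The input-aligned readout

A readout along $\eta_I$ has $\sigma_{nm}=0$. Its stability is governed by negative values of the same quantity $L$.

**Theorem 3.** *Let $g<1$ and $\rho<1$.*

1. *If $\sigma_{nm}=0$ and $\sin\theta\ge1/3$, there is exactly one mean-field fixed point, and it is stable.*
2. *Let $\sigma_{nm}=0$, with $\sigma_{nI}$ tuned to the target $\alpha A^*$. If $2\alpha^2-3\rho^2\alpha+1\ge0$, the target is stable. Otherwise, for all large $\sigma_I$, it is unstable and there are at least two other fixed points. The second case occurs for some $\alpha$ exactly when $\sin\theta<1/3$.*
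3. *For any target and amplitudes, every sufficiently negative $\sigma_{nm}$, with $\sigma_{nI}$ tuned to the target, makes the target stable and the only mean-field fixed point.*

*Proof.* Since $Q'<Q/\Delta<1$, the second part of Eq. 4 defines a smooth function $\Delta(v)$. Fixed points are the solutions of $H(v)=\sigma_{nm}v+\sigma_{nI}$, where $H(v)=v/\psi(\Delta(v))$. Note that $H(v)\to\pm\infty$ as $v\to\pm\infty$. Differentiating, with all quantities evaluated at $v$, gives

$$(1-\beta)\,\psi\,\big(H'-\sigma_{nm}\big)=\mathcal P(1).\tag{8}$$

If $\sigma_{nm}=0$, the roots are $0$ and $\beta-\ell$. The inequality $2\alpha^2-3\rho^2\alpha+1\ge0$ is equivalent to $L\ge-1$, and it implies

$$\beta-\ell\le wr_1+(1-w)r_2<1.$$

The inequality holds for all $\alpha$ exactly when $9\rho^4\le8$, that is, when $\sin\theta\ge1/3$. In that case $H'>0$ everywhere, which proves 1.

If $L<-1$ and $\sigma_I\to\infty$, then $w\to0$ and $r_2\to1$, so $\beta-\ell\to-L>1$. Eventually $H'(A)<0$, and there is another fixed point on each side of $A$. This proves 2.

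Outside a bounded interval of $v$ we have $\ell\ge0$ and hence $H'>0$, so $H'$ is bounded below. Take $\sigma_{nm}<\min(0,\inf H')$. The fixed point is then unique, with $\mathcal P(0)\le0<\mathcal P(1)$. Both roots are real and less than one, which proves 3. ∎

## 4 Finite-size networks

### 4.1 The open-loop response

Following Rivkind and Barak (2017), we open the loop and prescribe $v$ in Eq. 3. Fix $R,\gamma>0$. We consider $C^1$ histories $v$ and perturbations $\tilde v$ on $(-\infty,0]$ such that

$$|v|,|\dot v|\le R,\qquad |\tilde v(t)|,|\dot{\tilde v}(t)|\le e^{\gamma|t|}.\tag{9}$$

The *response* to $v$ is the limit, as $s\to-\infty$, of the solution with $y(s)=0$. This definition commutes with time shifts, so constant histories have constant responses and periodic histories have periodic ones. The *tangent response* is the solution of growth $O(e^{\gamma|t|})$ of

$$\tilde x=\tilde vm+\tilde y,\qquad \dot{\tilde y}=-\tilde y+J\big(\phi'(x)\tilde x\big),\qquad \tilde z=n^T\big(\phi'(x)\tilde x\big).$$

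**Proposition 4.** *Let $g<1$. There are $C,\gamma_0>0$, depending only on $g$, such that the following holds for any $R$ and any $0<\gamma<\gamma_0$.*

*(a) With high probability, every history in Eq. 9 has a response. It depends continuously on $v$, for locally uniform convergence, and satisfies $\|x(t)\|\le C\sup_s\|v(s)m+I\|$. The propagators of $-1+J\operatorname{diag}\phi'(x)$ and of $-1+J$ over a time $t$ have norm at most $Ce^{-\gamma_0t}$. In particular, the tangent response exists and is unique.*

*(b) At time zero, put $\Delta=\|x\|^2$ and $\tilde\Delta=2\langle x\tilde x\rangle$. Up to errors that tend to zero in probability, uniformly over Eq. 9,*

$$z=(\sigma_{nm}v+\sigma_{nI})\psi(\Delta),\qquad \tilde z=\sigma_{nm}\psi(\Delta)\tilde v+(\sigma_{nm}v+\sigma_{nI})\psi'(\Delta)\tilde\Delta,\tag{10}$$

$$\Delta=S(v)+\|y\|^2,\qquad \tilde\Delta=S'(v)\tilde v+2\langle y\tilde y\rangle,\tag{11}$$

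$$\|J\phi(x)\|^2=g^2Q(\Delta),\qquad 2\big\langle J\phi(x)\;J(\phi'(x)\tilde x)\big\rangle=g^2Q'(\Delta)\tilde\Delta,\tag{12}$$

$$\|x-\phi(x)\|\le2\|x\|^3,\qquad \|(1-\phi'(x))\tilde x\|\le4\|x\|^2\|\tilde x\|.\tag{13}$$

The proof is in Appendix B. The uniformity is essential, because in the closed loop the history depends on $\chi$.

### 4.2 Fixed points and their eigenvalues

**Theorem 5.** *Let $g<1$, and let $A$ be a mean-field fixed point with no root on the line $\operatorname{Re}\lambda=1$. With high probability, Eq. 1 has a fixed point $x$ whose output converges to $A$. The eigenvalues of $(J+mn^T)\operatorname{diag}\phi'(x)$ in the half-plane $\operatorname{Re}\lambda\ge1$ converge in probability, with multiplicities, to the roots of $\mathcal P$ in that half-plane.*

*Proof.* For constant $v$ we have $y=J\phi(x)$. Eqs. 10–12 give $\Delta=\Delta(v)+o(1)$ and

$$z-v=\psi(\Delta(v))\,\big(\sigma_{nm}v+\sigma_{nI}-H(v)\big)+o(1).$$

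By Eq. 8, the main term changes sign at $A$. By continuity, $z=v$ at some $v=A+o(1)$, and this gives the fixed point.

Let $D=\operatorname{diag}\phi'(x)$, and take $\gamma<\min(\gamma_0,1-\beta)$. By Proposition 4(a), $(\lambda-JD)^{-1}$ is uniformly bounded on $\operatorname{Re}\lambda>1-\gamma$. By the determinant lemma, the eigenvalues in this half-plane are the zeros of $1-G_N$, where

$$G_N(\lambda)=n^TD(\lambda-JD)^{-1}m.$$

For $\lambda\in[1,2]$, take $\tilde v=e^{(\lambda-1)t}$. At time zero, $\lambda\tilde y=JD\tilde x$ and $\tilde z=\lambda G_N(\lambda)$. Eqs. 11 and 12 give $\tilde\Delta=S'(A)+\beta\tilde\Delta/\lambda+o(1)$. Eq. 10 then gives $\tilde z=a-\ell\lambda/(\lambda-\beta)+o(1)$, that is,

$$1-G_N(\lambda)\to\frac{\mathcal P(\lambda)}{\lambda(\lambda-\beta)}.$$

The functions $G_N$ are analytic and uniformly bounded. By Vitali's theorem, applied along almost surely convergent subsequences, the convergence is locally uniform on $\operatorname{Re}\lambda>1-\gamma$. The eigenvalues are bounded, so Hurwitz's theorem completes the proof. ∎

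The instabilities found in Theorems 2 and 3 therefore occur in large finite networks.

## 5 Sustained oscillations

An oscillatory instability need not produce a lasting oscillation, since the trajectory may spiral away to another fixed point. We now show that attracting cycles exist.

**Theorem 6.** *Let $0.92\le g<1$ and $\sigma_m=1$. For every sufficiently small $\theta>0$, there is a non-empty open set of values of $(\sigma_I,\sigma_{nm},\sigma_{nI})$ with the following property. With high probability, the network of Eqs. 1 and 2 has an orbitally asymptotically stable periodic orbit. On this orbit, $\max z-\min z$ exceeds a positive constant that does not depend on $N$.*

The proof occupies the rest of this section.

### 5.1 Reduced description

Write $I=\kappa m+\varepsilon\eta$, where $\kappa=\sigma_I\cos\theta$, $\varepsilon=\sigma_I\sin\theta$, and $\eta$ is a standard Gaussian vector independent of $m$. Put $d=1-g^2$. For constants $b_0,b_1$ to be fixed below, choose

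$$\kappa=\frac1\varepsilon+\varepsilon\Big(b_0-\frac1d\Big),\qquad \sigma_{nm}=1+b_1,\qquad \sigma_{nI}=(1+b_1)\kappa-\frac1\varepsilon.\tag{14}$$

Then $\tan\theta=\varepsilon/\kappa\sim\varepsilon^2$, so small values of $\varepsilon$ cover all small angles.

Let $v=-\kappa+\varepsilon u_0$, with $|u_0|,|\dot u_0|\le R$. The feedback nearly cancels the input, since $vm+I=\varepsilon(u_0m+\eta)$. Define $U=(u_0,u_1,\dots)\in\ell^2$ as the bounded solution of $\dot u_k=-u_k+gu_{k-1}$ for $k\ge1$. Define $\tilde U$ in the same way from $\tilde u_0=\tilde v$, with growth $O(e^{\gamma|t|})$ and $\gamma<\min(\gamma_0,1-g)$.

If $\phi$ were the identity, the response and the tangent response would be

$$x^0=\varepsilon\sum_{k\ge0}\big(u_k\chi^km+g^k\chi^k\eta\big),\qquad \tilde x^0=\sum_{k\ge0}\tilde u_k\chi^km.$$

By facts (F1) and (F3) of Appendix B, the vectors $\chi^km$ and $\chi^k\eta$ are asymptotically orthonormal, and the tails of both series are uniformly small.

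The difference $x-x^0$ is the bounded solution of the linear equation with matrix $-1+J$ and forcing $J(\phi(x)-x)$. Proposition 4(a) gives $\|x\|=O(\varepsilon)$. Applying Eq. 13 to all shifted histories then gives $\|x-x^0\|=O(\varepsilon^3)+o(1)$. In the same way, $\|\tilde x-\tilde x^0\|=O(\varepsilon^2)+o(1)$ at time zero. Here $o(1)$ refers to $N\to\infty$ at fixed $\varepsilon$. Therefore

$$\frac{\Delta}{\varepsilon^2}=|U|^2+\frac1d+O(\varepsilon^2)+o(1),\qquad \frac{\tilde\Delta}{\varepsilon}=2U\cdot\tilde U+O(\varepsilon^2)+o(1).$$

We insert these into Eq. 10, using $\sigma_{nm}v+\sigma_{nI}=\varepsilon(1+b_1)u_0-1/\varepsilon$ and $\psi(\Delta)=1-\Delta+O(\Delta^2)$. Uniformly over histories and perturbations, we obtain

$$\begin{aligned}(z-v)/\varepsilon&=b_0+b_1u_0+|U|^2+O(\varepsilon^2)+o(1),\\ \tilde z-\tilde v&=b_1\tilde u_0+2U\cdot\tilde U+O(\varepsilon^2)+o(1).\end{aligned}\tag{15}$$

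In the closed loop, $\dot u_0=(z-v)/\varepsilon$. The network and its linearization are thus approximated by a quadratic equation $\dot U=F(U)$ on $\ell^2$:

$$\dot u_0=b_0+b_1u_0+\sum_{k\ge0}u_k^2,\qquad \dot u_k=-u_k+gu_{k-1}\quad(k\ge1).\tag{16}$$

### 5.2 A supercritical Hopf bifurcation

We use the Hopf theorem in Hilbert space (Henry, 1981; Haragus and Iooss, 2011). Consider a smooth family of vector fields with an equilibrium. Suppose that a simple pair of eigenvalues crosses the imaginary axis at $\pm i$, with positive speed, when a parameter $\nu$ crosses zero. Suppose that the rest of the spectrum lies strictly to the left of the axis, and that the cubic normal-form coefficient satisfies $\operatorname{Re}c_1<0$. Then, for small $\nu>0$, there is a periodic orbit with period close to $2\pi$. Its monodromy operator has a simple eigenvalue 1, and the rest of its spectrum lies in a disc of radius less than one.

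Set

$$u^*=-\frac{1+d^2}{2g^2},\qquad b_1=d-2u^*+2\nu,\qquad b_0=-b_1u^*-\frac{(u^*)^2}{d}.$$

Then $u_k=g^ku^*$ is an equilibrium of Eq. 16. Let $\mathcal A$ be the linearization there, and let $e_0$ be the first basis vector. For $|1+s|>g$, define $q(s)=\big(g^k(1+s)^{-k}\big)_{k\ge0}$ and

$$K(s,s')=\sum_kq_k(s)q_k(s')=\frac{(1+s)(1+s')}{d+s+s'+ss'}.$$

Direct substitution gives $(s-\mathcal A)q(s)=\Lambda(s)e_0$, where

$$\Lambda(s)=s-b_1-2u^*K(s,0)=\frac{s^2+1}{s+d}-2\nu.$$

The operator $\mathcal A$ is a rank-one perturbation of $-1+g\cdot\text{shift}$, with perturbation determinant $\Lambda(s)/(1+s)$. Outside the disc $|1+s|\le g$, its spectrum therefore consists of the zeros of $\Lambda$. For small $\nu$ these are simple and have real part $\nu$. At $\nu=0$ they equal $\pm i$.

The second derivative of $F$ is $B(U,V)=2e_0\sum_kU_kV_k$. By the standard formula (Kuznetsov, 2004), $c_1$ is the spectral component along $q=q(i)$ of

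$$B\big(q,-\mathcal A^{-1}B(q,\bar q)\big)+\tfrac12B\big(\bar q,(2i-\mathcal A)^{-1}B(q,q)\big),$$

evaluated at $\nu=0$. Since $(s-\mathcal A)^{-1}e_0=q(s)/\Lambda(s)$, the component of $e_0$ along $q$ is $1/\Lambda'(i)$. Hence

$$\begin{aligned}c_1&=\frac1{\Lambda'(i)}\left[\frac{4K(i,0)K(i,-i)}{\Lambda(0)}+\frac{2K(2i,-i)K(i,i)}{\Lambda(2i)}\right]\\&=\frac{4d(1-i)}{1+d}-\frac23\,\frac{(3+i)(d+i)(d+2i)}{(d-1+2i)(d+2+i)}.\end{aligned}$$

Taking real parts gives

$$\operatorname{Re}c_1=\frac{2\,(d^5+2d^4+8d^2+35d-6)}{(1+d)(d^2-2d+5)(d^2+4d+5)}.\tag{17}$$

The numerator increases with $d$ and is negative at $d=0.16$. For $g\ge0.92$ we have $d\le0.1536$, so $\operatorname{Re}c_1<0$. We fix a small $\nu>0$, which fixes $b_0$ and $b_1$, and we call the resulting stable cycle $\Gamma$. Its first coordinate $\Gamma_0$ is not constant, because it determines all the others.

### 5.3 Closing the loop

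**Lemma 7.** *There are $R,\gamma,\delta_0>0$, depending only on $g$ and $\Gamma$, with the following property. Suppose that the conclusions of Proposition 4(a) hold, and that both remainders in Eq. 15 are uniformly at most $\delta\le\delta_0$. Then Eq. 3 has an orbitally asymptotically stable periodic orbit. After time is rescaled by a factor $1+O(\delta)$, this orbit satisfies $u_0=\Gamma_0+O(\delta)$.*

The proof is in Appendix C. Fix $\delta$ so small that $u_0$ retains at least half the range of $\Gamma_0$. For all small $\varepsilon$, the terms $O(\varepsilon^2)$ in Eq. 15 are below $\delta/4$. The right-hand sides of Eq. 10 depend continuously on the parameters. These terms therefore stay below $\delta/2$ when $(\sigma_I,\sigma_{nm},\sigma_{nI})$ varies in a neighbourhood of the values in Eq. 14. For each such choice, Lemma 7 applies with high probability.

The map $(v,y)\mapsto x$ is affine and onto, and it sends solutions of Eq. 3 to solutions of Eq. 1. It therefore sends the orbit of Lemma 7 to an orbitally asymptotically stable orbit of the network. Finally, $z=v$ at the extrema of $v$, so

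$$\max z-\min z\ge\frac\varepsilon2\,(\max\Gamma_0-\min\Gamma_0).$$

This proves Theorem 6. ∎

## 6 Conclusions

A subcritical bulk can change the type of attractor of a rank-one Gaussian network, even when the readout is independent of it. The bulk acts through its variance, and the geometric factor $L$ sets the strength of this action. Oscillatory instabilities require $L>4$, and the input-aligned readout can fail only for $L<-1$. These two values give the sharp thresholds $\sin\theta=1/7$ and $\sin\theta=1/3$.

The mean-field equations and the reduced stability matrix are due to Mastrogiuseppe and Ostojic (2018, 2019). The closest later analysis is that of Schuessler et al. (2020). Without external input, they found that the two eigenvalues present for uncorrelated readouts never destabilize a non-trivial fixed point. Their rank-one limit cycles come from readouts that overlap with the vectors $\chi^km$. We use the same vectors, but our readout has no overlap with them for $k\ge1$. It senses only the total squared activity along them.

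Rivkind and Barak (2017) found complex unstable poles for least-squares readouts trained on several targets, and these readouts are also correlated with the bulk. Landau and Sompolinsky (2018) obtained coherent fluctuations from a stronger rank-one term, of order $N^{-1/2}$, with a chaotic bulk. The general idea that noise or disorder can create collective oscillations appears in Scheutzow (1985) and in Hermann and Touboul (2012), for different models.

Our results have three main limits. First, Theorem 2 concerns linear stability. It does not exclude cycles at larger angles, and it does not give stable cycles throughout the region $\sin\theta<1/7$. Second, Theorem 5 does not exclude further fixed points of the finite network, and the cycle of Theorem 6 is only shown to attract locally. Third, our construction of the cycle is asymptotic. It uses an input of order $\theta^{-1/2}$ and weights $Nn_i$ of order $\theta^{-1}$, and it gives activity and output oscillations of order $\theta^{1/2}$. We have no explicit bound on how small $\theta$, or how large $N$, must be.

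## Appendix A

We prove Lemma 1. Let $x=\sqrt\Delta W$ and $t=\tanh x$. Differentiating $Q$ gives $r_1Q=\Delta Q'=\mathbb E[xt(1-t^2)]>0$, so $r_1$ and $r_2$ are positive. Differentiating the identity $\sqrt\Delta\,\psi=\mathbb E[Wt]$ gives

$$1-r_2=\frac{\mathbb E[x^2\phi'(x)]}{\mathbb E[x\phi(x)]}.$$

This ratio is positive and tends to zero as $\Delta\to\infty$.

The series $x=t+t^3/3+t^5/5+\cdots$ gives

$$xt(1-t^2)=t^2-\sum_{k\ge1}\frac{2\,t^{2k+2}}{4k^2-1}\le t^2-\frac23t^4.$$

The coefficients of $t^2$ on the orthonormal functions $1$ and $(W^2-1)/\sqrt2$ are $Q$ and $\sqrt2\,r_1Q$. By Bessel's inequality, $\mathbb Et^4\ge Q^2(1+2r_1^2)$. Combining the two bounds gives

$$1-r_1\ge\frac23\,Q\,(1+2r_1^2).\tag{18}$$

In particular $r_1<1$. If $r_1\le1/2$, then $r_1r_2<r_1\le1-r_1$. If $1/2<r_1<1$, Eq. 18 gives

$$r_1r_2=\frac{2r_1^2Q}{1-Q}\le\frac{6r_1^2}{4r_1^2+3r_1-1}\,(1-r_1)<1-r_1,$$

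where the last step uses $(2r_1-1)(r_1-1)<0$. ∎

## Appendix B

We prove Proposition 4. A *program* is a finite list of vectors

$$h^k=f_k(m,I,Nn,\chi h^1,\dots,\chi h^{k-1}),$$

where the functions $f_k$ are continuous, polynomially bounded, independent of $N$ and applied entrywise. We use three known facts.

**(F1)** The population average of a polynomially bounded function of $m,I,Nn,\chi h^1,\chi h^2,\dots$ converges almost surely to its expectation under a centered Gaussian law. Under this law, the $\chi h^k$ are independent of $(m,I,Nn)$ and have covariances $\lim\langle h^kh^l\rangle$ (Yang, 2019, Master Theorem).

**(F2)** Apply Gram–Schmidt to the $h^k$ in order. The images under $\chi$ of the resulting Euclidean unit vectors are independent Gaussian vectors with entries of variance $1/N$. If $P$ projects onto the span of the $h^k$, it follows that $\|\chi P\|\le1+o(1)$. Moreover, $\chi=\chi P+\chi'P^\perp$, where $\chi'$ is a copy of $\chi$ independent of $m,I,n$ and the $\chi h^k$. This is the conditioning method of Bolthausen (2014).

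**(F3)** Almost surely, $\limsup_N\|\chi^k\|\le k+1$ for every $k$ (Bai and Yin, 1986).

We work on the event that $\|\chi\|\le3$ and that $\|m\|,\|I\|,\|Nn\|$ are bounded. Solutions started from $y=0$ then satisfy $\|y\|\le3$. A *gain matrix* is a diagonal matrix with entries in $[0,1]$. The distance between two gain matrices is the distance $\|\cdot\|$ between their diagonals, viewed as vectors.

**Step 1: products.** *For each $k\ge1$ there is $\tau_k>0$ with the following property. Let $D_1,\dots,D_k$ be gain matrices determined by any program. With high probability,*

$$\|\chi D_k'\cdots\chi D_1'\|\le(k+1)^4\tag{19}$$

*for all gain matrices $D_j'$ within $\tau_k$ of $D_j$.*

First let $M_1,\dots,M_j$ be deterministic contractions, and put $Y=\chi'M_j\cdots\chi'M_1$. Wick's formula writes $\mathbb E\operatorname{tr}(YY^T)^l$ as $N^{-jl}$ times a sum of products of traces of contractions. Each trace has modulus at most $N$, with equality when all $M_i=1$. Hence

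$$\mathbb E\|Y\|^{2l}\le N\,\mathbb E\|\chi^j\|^{2l}.$$

Take $l=\lceil\log^2N\rceil$. By (F3) and Gaussian concentration, $\|Y\|\le j+1+o(1)$ in probability.

Next, let $o,o'$ be deterministic Euclidean unit vectors. By the Gram–Schmidt argument of (F2), $Yo'$ is a combination of at most $j$ independent Gaussian vectors, with coefficients bounded by $\|\chi'\|^{j-1}$. Hence $o^TYo'\to0$ in probability. Both estimates are uniform in $M_i,o,o'$.

Now condition on the program. Fix one tuple $D_j'$, and expand each factor in Eq. 19 as $\chi P+\chi'P^\perp$. Since $P$ has bounded rank, any term with a block of factors $\chi'$ between two factors $\chi P$ tends to zero. The remaining terms are the one with no factor $\chi P$, and $k(k+1)/2$ terms in which those factors are consecutive. Their total norm is at most

$$(k+1)+k^2\cdot\frac{k(k+1)}2+o(1)\le\frac{(k+1)^4}2+o(1).$$

On $\{\|\chi'\|\le3\}$, the norm of the product is a Lipschitz function of $\chi'$, with a constant that depends only on $k$. By Gaussian concentration, for large $N$ it exceeds $(k+1)^4-1$ with probability at most $e^{-c_kN}$. The constant $c_k>0$ does not depend on the program.

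Finally, let $\zeta=1/(k3^k)$. A gain matrix within $\tau$ of $D_j$ differs from it by more than $\zeta$ in at most $(\tau/\zeta)^2N$ entries. Round these entries to multiples of $\zeta$, and replace the others by those of $D_j$. Doing this for every $j$ changes the product by at most 1 in norm. For small $\tau$, the number of resulting tuples is at most $e^{c_kN/2}$. A union bound proves the claim.

**Step 2: contraction.** Choose $T_0$, and then $k_0$, so that

$$e^{-T_0}\sum_{k\le k_0}(k+1)^4\frac{(gT_0)^k}{k!}+e^{-T_0}\sum_{k>k_0}\frac{(3T_0)^k}{k!}\le\frac12.$$

This is possible because $g<1$. Put $\tau_*=\min_{1\le k\le k_0}\tau_k$, and choose an integer $j_0$ with $3\cdot2^{-j_0}<\tau_*/4$.

Apply Euler's method to the equation for $y$, starting from zero, for a time $j_0T_0$. Round the sampled values of $v$ to a fine grid. Only finitely many sampled histories occur, so all the iterates come from one program. Gronwall's inequality applies with constants independent of $N$. We obtain a finite set $\mathcal X$ of program vectors such that, for every $v$, the state $x$ stays within $\tau_*/2$ of $\mathcal X$ during this time. We add $0$ to $\mathcal X$.

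Define

$$D(x,x')=\operatorname{diag}\int_0^1\phi'\big(x+s(x'-x)\big)\,ds,$$

which is $\frac12$-Lipschitz in each argument. Apply Step 1 to the finitely many tuples of matrices $D(\hat x,\hat x')$ with $\hat x,\hat x'\in\mathcal X$, and expand the propagator in its Dyson series. If $x(t)$ and $x'(t)$ stay within $\tau_*$ of $\mathcal X$ for a time $T_0$, then the propagator of $-1+JD(x,x')$ over that time has norm at most $1/2$. This propagator governs the difference of two solutions with the same $v$.

A solution started from $y=0$ never leaves this neighbourhood of $\mathcal X$. Suppose that it first reaches distance $\tau_*$ at time $t$, and compare it with the solution started from zero at time $t-j_0T_0$. Their distance at time $t$ is less than $\tau_*/4$. The first solution is therefore within $3\tau_*/4$ of $\mathcal X$, a contradiction.

The limit defining the response thus converges at rate $\gamma_0=(\log2)/T_0$, uniformly in $v$. This gives existence and continuity. The matrices $D(x,x)$ and $D(0,0)$ give the two propagator bounds. Writing $\phi(x)=D(x,0)(y+vm+I)$ gives the bound on $\|x\|$. This proves (a).

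**Step 3: Gaussian identities.** Let $\|\cdot\|_4$ be the normalized fourth-power norm. For any vectors $x,x',h,h'$, Hölder's inequality gives

$$\|\phi'(x)h-\phi'(x')h'\|\le\|h-h'\|+\|x-x'\|^{1/2}\|h'\|_4.\tag{20}$$

Restarting $\tilde y$ from zero at time $-T_1$ changes $\tilde y(0)$ by $O(e^{-(\gamma_0-\gamma)T_1})$. By Step 2, Euler iterates started early enough approximate $x$ on $[-T_1,0]$ to any prescribed accuracy. Use these iterates in an Euler scheme for $\tilde y$, with $\tilde v$ also rounded to a grid.

All these iterates again come from one program. The tangent iterates have norms bounded in terms of $T_1$, independently of the step size. By (F1) they are asymptotically Gaussian, so the same holds for their norms $\|\cdot\|_4$. Eq. 20 and Gronwall's inequality then control the error of the scheme.

For any $\tau>0$, we have thus found a finite family of program data that, with high probability, approximates every $(v,\tilde v,y,\tilde y)$ at time zero to within $\tau$. For each member of the family, $(y,\tilde y)$ is asymptotically centered Gaussian and independent of $(m,I,Nn)$. The four relations hold for it in the limit:

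- Eq. 11 follows from independence.
- The first part of Eq. 10 is Gaussian integration by parts.
- The first part of Eq. 12 is the covariance rule in (F1), after one more multiplication by $\chi$.
- The second parts of Eqs. 10 and 12 follow by differentiating the same Gaussian expectations along $x+s\tilde x$.
- Eq. 13 follows from $|x-\phi(x)|\le|x|^3/3$, $\;1-\phi'(x)\le x^2$ and $\mathbb EW^6=15$.

By Eq. 20, passing from the family to the true responses costs $O(\sqrt\tau)$. Letting $N\to\infty$ and then $\tau\to0$ proves (b). ∎

## Appendix C

We prove Lemma 7. Let $T$ be the period of $\Gamma$, let $\Phi(t,s)$ be the propagator of $F'(\Gamma)$, and let $\Pi(t)$ be the Floquet projection onto $\dot\Gamma(t)$. Then $\Phi(t,s)\Pi(s)$ is bounded for all $t,s$. Choose $\gamma<\min(\gamma_0,1-g)$ so small that

$$\|\Phi(t,s)(1-\Pi(s))\|\le Ce^{-3\gamma(t-s)}\qquad(t\ge s).$$

Take $R=1+\sup(|\Gamma_0|+|\dot\Gamma_0|)$. Below, constants denoted $C$ depend only on $g$ and $\Gamma$.

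**Existence.** Let $E$ be a continuous $T$-periodic function with $|E|\le\delta$. We look for a $T$-periodic function $Z$ and a number $\mu$ such that

$$\dot Z=\mu\big(F(Z)+Ee_0\big),\qquad \Pi(0)\big(Z(0)-\Gamma(0)\big)=0.$$

The linearization in $(Z,\mu)$ at $(\Gamma,1)$ is invertible, because the multiplier 1 is simple and isolated. The implicit function theorem gives a solution that depends continuously on $E$ and satisfies $|\mu-1|+\|Z-\Gamma\|_{C^1}\le C\delta$.

Put $U(t)=Z(t/\mu)$, and drive the network with $v=-\kappa+\varepsilon u_0$. Define $\hat E(t)$ as the value at time $\mu t$ of

$$(z-v)/\varepsilon-b_0-b_1u_0-|U|^2.$$

This function is $T$-periodic, and $|\hat E|\le\delta$ by hypothesis. It depends continuously on $E$, by Proposition 4(a). For fixed $N$ and $\varepsilon$, its derivative is bounded independently of $E$. Schauder's theorem therefore gives a fixed point $\hat E=E$. For this choice $\dot v=z-v$, so $(v,y)$ is a periodic solution of Eq. 3.

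**Stability.** Suppose that this orbit has at least two Floquet multipliers of modulus at least one, counted with multiplicity. Its variational equation then has a real space of solutions, of dimension at least two, that grow at most polynomially as $t\to-\infty$.

For each such solution, $\tilde y$ is the tangent response to $\tilde v$. Construct $\tilde U$ from $\tilde v$ as in Section 5.1. Since $\Pi(0)$ has rank one, some non-zero solution satisfies $\Pi(0)\tilde U(0)=0$. Put

$$M=\sup_{t\le0}e^{-\gamma|t|}|\tilde U(t)|,\qquad M'=\sup_{t\le0}e^{-\gamma|t|}\max\big(|\tilde v|,|\dot{\tilde v}|\big).$$

The second line of Eq. 15, applied to shifted histories, gives

$$\big|\dot{\tilde U}-F'(U)\tilde U\big|\le\delta M'e^{\gamma|t|}.$$

The first coordinate shows that $M'\le CM+\delta M'$. Hence $M'\le2CM$ for $\delta\le1/2$.

Let $V(t)=\tilde U(\mu t)$. Since $(Z,\mu)$ is within $C\delta$ of $(\Gamma,1)$, we have

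$$\dot V=F'(\Gamma)V+f,\qquad |f(t)|\le C\delta Me^{\mu\gamma|t|}.$$

For small $\delta$ we have $1/2<\mu<2$. The growth bound on $V$ and the condition $\Pi(0)V(0)=0$ then imply

$$V(t)=\int_{-\infty}^t\Phi(t,s)(1-\Pi(s))f(s)\,ds-\int_t^0\Phi(t,s)\Pi(s)f(s)\,ds.$$

It follows that $M\le C\delta M$, so $M=0$ when $\delta$ is small. Then $\tilde v$ and its tangent response $\tilde y$ both vanish, a contradiction.

The trivial multiplier is therefore simple, and all the others have modulus less than one. By the Andronov–Witt theorem, the orbit is orbitally asymptotically stable. ∎
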